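# Heavy-Tailed Sources Break Low-Dimensional Adaptation of Rectified Flow: A Sharp $d^{2/\nu}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flow (RF) with a Gaussian source adapts to the intrinsic dimension $k$ of the target: about $k/\varepsilon$ Euler steps give total variation error $\varepsilon$. We show that this guarantee fails for a source with independent Student-$t_\nu$ coordinates, $\nu>2$, and we find the exact exponent of the loss. For every $N$-step schedule in $\mathbb R^d$, some target supported on coordinate planes gives error at least $c\min\{1,d^{2/\nu}/N\}$, even with the exact velocity. We prove an upper bound that matches this up to logarithmic factors when the intrinsic dimension is bounded. The lower bound comes from vortices in the velocity field, which cannot occur with a Gaussian source. We also give a fixed target with $d+1$ atoms on which every schedule with $o(d^{1/(\nu+1)})$ steps has error at least $1/2-o(1)$. On this target, geometric schedules of that length drop all $d$ nonzero modes.

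## 1 Introduction

Rectified flow, or flow matching [1, 2], generates samples by integrating an ODE from a source distribution to a target. Roy, Rinaldo and Sarkar [3] proved that its Euler sampler, with a U-shaped time schedule, has a total variation error with leading term $\tilde O(k/N)$. Here $k$ is the intrinsic dimension of the target. Their theorem, like its counterparts for diffusion models [4, 5], assumes a Gaussian source.

RF itself allows any source, and heavy-tailed sources have been proposed for heavy-tailed data [6, 7]. Zhou, Zheng, Chen and Li [8] recently proved total variation guarantees for the Euler sampler for a broad class of non-Gaussian sources. We ask whether *adaptation to low dimension* survives heavy tails.

The lower bounds we know of do not address this question. Those of [9, 10] have order $\sqrt d/\varepsilon$ and use full-dimensional Gaussian targets. The $\tilde\Omega(\sqrt d)$ query bound of [11] uses inexact scores and exponentially many modes. Our bounds use the exact velocity and targets of dimension at most two. For the product Student-$t_\nu$ source, we make three contributions.

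1. **A lower bound for every schedule.** Targets with at most two nonzero coordinates can force $\Omega(d^{2/\nu}/\varepsilon)$ steps (Theorem 4.2). As $\nu\downarrow2$, this approaches linear dependence on the ambient dimension.

2. **Sharpness of the exponent.** For any target of intrinsic dimension $k$, $\tilde O(k^2d^{2/\nu}/\varepsilon)$ steps suffice (Theorem 4.3). For bounded $k$, the minimax iteration complexity is therefore $\tilde\Theta(d^{2/\nu}/\varepsilon)$.

3. **Mode dropping.** One target with $d+1$ atoms needs $\Omega(d^{1/(\nu+1)})$ steps, even when the schedule is tuned to it (Theorem 4.5).

**Notation.** We fix $\nu>2$. Positive constants $c,C$ depend only on $\nu$ unless stated otherwise, and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell^q$ norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2 Background and Preliminaries

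### 2.1 Rectified flow with a Student source

Let $Y$ have the target law, which has bounded support $\mathcal X\subset\mathbb R^d$. The source $Z$ is independent of $Y$ and has i.i.d. coordinates with density
$$\rho(z)=e^{-\psi(z)}\propto(1+z^2/\nu)^{-(\nu+1)/2}.$$
Put $V(z)=\sum_j\psi(z_j)$. We use three properties of $\rho$:

- $\rho(z)\asymp(1+|z|)^{-\nu-1}$.
- The first three derivatives of $\psi$ are bounded.
- The characteristic function $\hat\rho$ is positive, because $\rho$ is a scale mixture of centered Gaussians.

RF uses the interpolation $X_t=tY+(1-t)Z$ and the velocity $v_t(x)=\mathbb E[Y-Z\mid X_t=x]$. A *schedule* is a grid $0=t_0<\dots<t_N=1-\delta$ with $0<\delta\le1/2$. The Euler sampler starts from the source and updates
$$\hat X_{i+1}=\hat X_i+(t_{i+1}-t_i)v_{t_i}(\hat X_i).$$
As in [3], we compare it with the slightly perturbed target:
$$\mathrm{Err}=\mathsf{TV}(\hat X_N,X_{1-\delta}).$$

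### 2.2 Odds coordinates

Set $r=t/(1-t)$ and $W_r=X_t/(1-t)=rY+Z$. Let $p_r$ be the density of $W_r$. Write $\langle\cdot\rangle$ for the posterior expectation given $W_r=w$, and put $m_r(w)=\langle Y\rangle$. With $\Delta_i=r_{i+1}-r_i$, the sampler becomes exactly
$$\hat W_0=Z,\qquad \hat W_{i+1}=\Phi_i(\hat W_i),\qquad \Phi_i(w)=w+\Delta_im_{r_i}(w).\tag{1}$$
Thus $\mathrm{Err}=\mathsf{TV}(\hat W_N,W_{r_N})$. Running (1) for $bY$ on the grid $(r_i)$ is the same as running it for $Y$ on the grid $s_i=br_i$.

The Jacobian of the posterior mean is
$$A=\nabla m_r=-\mathrm{Cov}\big(Y,\nabla V(w-rY)\mid W_r=w\big).$$
Where the determinant is positive, define
$$\Lambda_i(w)=\log\det(I+\Delta_iA)+\log p_{r_{i+1}}(\Phi_i(w))-\log p_{r_i}(w).\tag{2}$$
This is the logarithm of the factor by which one step changes the true mass of a small set around $w$. It would vanish for the exact flow.

## 3 Heavy Tails and Vortices: A Geometric View

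This section explains the construction informally. The proofs do not depend on it.

For a Gaussian source, $A=r\,\mathrm{Cov}(Y\mid W_r)$ is symmetric, so the velocity has no local rotation. For a Student source, $A$ can be antisymmetric to leading order.

With constant probability, $Z$ has three coordinates $x_1,x_2,x_3$ of size $a\asymp d^{1/\nu}$. Suppose that target vectors have at most two nonzero coordinates. Any two of the three spikes could then be signal, and each of the three explanations pushes its own pair of coordinates upward.

We give the target density a ripple in the ratio of its two coordinates. The weights of the three explanations then oscillate with the phases $a\log(x_j/x_l)$. Their competition creates vortices of width of order one, which turn about $a$ times while $r$ changes by a constant factor.

Explicit Euler spirals outward from a center [12]. A step of relative size $h$ enlarges areas by a factor $1+\Theta(a^2h^2)$. These errors have the same sign, so $1/h$ steps accumulate an error of order $a^2h\asymp d^{2/\nu}h$.

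## 4 Main Results

### 4.1 Low-dimensionality of the target

**Assumption 4.1.** The support $\mathcal X$ has a $1/(r_N\sqrt d)$-net with at most $e^H$ points, where $H\ge\max\{1,\log N\}$.

In the convention of [3], $H=O(k\log N)$ for intrinsic dimension $k$. Call a target *2-sparse* if every point of its support has at most two nonzero coordinates. A 2-sparse target with radius polynomial in $N$ satisfies Assumption 4.1 with $H=O(\log(dN/\delta))$. It therefore has $k=O(1)$ when $d$ and $1/\delta$ are polynomial in $N$.

### 4.2 The convergence rate

**Theorem 4.2.** There are $c,C,d_0>0$ with the following property. For every $d\ge d_0$ and every $N$-step schedule, some 2-sparse target of radius at most $CN^{3/2}$ has
$$\mathrm{Err}\ge c\min\{1,d^{2/\nu}/N\}.$$

**Failure of adaptation.** On such targets, the leading term of the Gaussian bound in [3] is $\mathrm{polylog}(dN/\delta)/N$. No choice of schedule recovers that rate for the Student source.

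**The U-shaped schedule.** For the geometric schedule of [3], one fixed target of radius $O(d^{1/\nu})$ suffices. It gives $\mathrm{Err}\gtrsim d^{2/\nu}\log(1/\delta)/N$ whenever the right side is small and $\delta\le1/N$. The error is created near $t=1/2$ (Appendix A.2).

**Theorem 4.3.** Under Assumption 4.1, every schedule satisfies
$$\mathrm{Err}\le C\Big(H^2d^{2/\nu}\sum_{i=1}^{N-1}\frac{\Delta_i^2}{r_i^2}+r_1^2\,\mathbb E|Y-\mathbb EY|^2+\frac1N\Big).$$

**Corollary 4.4.** Let $d\ge d_0$ and $L=\log(dN/\delta)$. Consider all targets of radius at most $CN^{3/2}$ that satisfy Assumption 4.1 with $H=CL$, for a sufficiently large $C$. Then
$$c\min\Big\{1,\frac{d^{2/\nu}}N\Big\}\le\inf_{\text{schedules}}\ \sup_{\text{targets}}\mathrm{Err}\le C'L^4\min\Big\{1,\frac{d^{2/\nu}}N\Big\}.$$

*Proof.* The lower bound is Theorem 4.2. The upper bound is trivial if $N\le CL$. Otherwise, apply Theorem 4.3 with $r_1=N^{-2}$ and geometric $r_1,\dots,r_N$, so that $\Delta_i/r_i\lesssim L/N$. ∎

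### 4.3 Mode dropping

In Theorem 4.2 the target may depend on the schedule, and the error is at a fine spatial scale. The next example has a smaller exponent, but its target is fixed and its error affects half the mass.

**Theorem 4.5.** Let $Y=0$ with probability $1/2$, and otherwise let $Y$ be uniform on $\{e_1,\dots,e_d\}$. For any schedules with $\delta\le1/d$ and $N=o(d^{1/(\nu+1)})$,
$$\liminf_{d\to\infty}\mathrm{Err}\ge1/2.$$
Suppose also that $r_1\le1$ and $r_{i+1}\le2r_i$ for $i\ge1$. Then, with probability tending to one, the atom nearest to $\hat X_N$ is the origin.

## 5 Conclusions

Low-dimensional adaptation of the Euler RF sampler depends on the source as well as on the target and schedule. With independent Student-$t_\nu$ coordinates, its worst-case cost at bounded intrinsic dimension is $d^{2/\nu}/\varepsilon$, up to logarithms.

**Limitations.** The results concern the Euler sampler with the exact velocity. They do not cover other solvers or the spherical multivariate Student distribution. We have not optimized the constants, and we do not claim that the factor $H^2$ in Theorem 4.3 is sharp.

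# Appendix

Appendices A, B and C prove Theorems 4.2, 4.3 and 4.5, respectively.

## A Proof of Theorem 4.2

### A.1 The vortex target

Fix a smooth $g:\mathbb R\to[0,1]$ that is positive exactly on $(1,2)$. For large $a$, put
$$f(y,y')=g(y)g(y')\Big(1+\tfrac12\cos\big(a\log(y/y')\big)\Big),\qquad \varpi=c_0a^{-2\nu},\qquad D=\lfloor c_1a^\nu\rfloor.$$
Place unit mass at the origin of $\mathbb R^D$, and the measure $\varpi f(y_j,y_l)\,dy_j\,dy_l$ on each coordinate plane $\{j,l\}$. Normalize the sum to obtain a probability measure $P_a$.

**Proposition A.1.** For each $C_*\ge1$ there are $c_0,c_1,S_0,c\in(0,1)$ and $a_0$, depending only on $\nu$ and $C_*$, with the following property. Let $a\ge a_0$ and $0<S\le S_0$. Suppose that a grid $0=s_0<\dots<s_N$ with steps $\Delta_i$ satisfies
$$\sum_{1.2a<s_{i+1}\le1.3a}\Delta_i^2\ge S,\qquad \sum_{s_{i+1}\le xa}\Delta_i^2\le C_*S(x+x^2)\quad\text{for all }x>0.\tag{3}$$
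Then iteration (1) for $P_a$ on this grid has error at least $cS$.

*Proof.* Constants in this proof may depend on $C_*$. We choose small parameters in the order $c_0$, then $\iota$ and $\eta$, then $\kappa$ and $c_1$, then $S_0$. The notation $o(1)$ refers to $a\to\infty$ with these parameters fixed.

By (3),
$$\Delta_i\le C\sqrt S\,(1+s_i/a).\tag{4}$$
So steps with $s_i\le20a$ have size $O(\sqrt S)$, and later steps have size at most $s_i/100$.

**Step 1: Expansion of one step.** For $y$ in the support, let
$$L_y(s,w)=\sum_j[\psi(w_j)-\psi(w_j-sy_j)].$$
This function depends on $s$ and at most two coordinates of $w$. Its derivatives of orders one to three are bounded by $C$, and $L_0=0$. Moreover,
$$\log p_s(w)=-V(w)+\log\mathbb Ee^{L_Y},\qquad A=\mathrm{Cov}(Y,\nabla_wL_Y\mid W_s=w).$$
Derivatives of $\log\mathbb Ee^{L_Y}$ are polynomials in posterior moments of derivatives of $L_Y$.

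Let $\mu(s,w)$ be the posterior probability that $Y\ne0$. For any fixed vector $v$ with $|v|\le3$, these formulas give
$$|m|+\|A\|_F\le C\mu,\qquad |(\partial_s+v\cdot\nabla)^2\log p|\le C(\mu+|v|^2),\qquad |(\partial_s+v\cdot\nabla)^3\log p|\le C.\tag{5}$$
In particular, $\Phi_i$ is a global diffeomorphism whenever $s_i\le20a$.

The continuity equation $\partial_sp+\nabla\cdot(pm)=0$ says that $\operatorname{tr}A+(\partial_s+m\cdot\nabla)\log p=0$. The first-order term of (2) therefore vanishes. For $s_i\le20a$,
$$\Lambda_i=\tfrac12\Delta_i^2\mathcal E+O(\Delta_i^3),\qquad \mathcal E:=-\operatorname{tr}(A^2)+(\partial_s+v\cdot\nabla)^2\log p\,\big|_{v=m}.\tag{6}$$
Here $|\mathcal E|\le C\mu$. The moment formulas also show that deleting a part of the prior with posterior probability $\theta$ changes $m$ and $\mathcal E$ by $O(\theta)$.

**Step 2: A set of trajectories with constant probability.** Let $i_1$ be the first index with $s_{i_1}\ge a$. Given three marked coordinates, with values $x_1,x_2,x_3>0$, define
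$$\phi_1=a\log(x_2/x_3),\qquad\phi_2=a\log(x_3/x_1),\qquad\phi_3=a\log(x_1/x_2).$$
Let $B$ be the set of $w$ for which some triple, listed in index order, satisfies the following:

- $|x_j/s_{i_1}-(2-\iota)|\le\kappa$ for $j=1,2,3$.
- Each $\phi_j$ is within $\kappa$ of $2\pi/3+2\pi\mathbb Z$.
- The unmarked coordinates have $\ell^{\nu+1}$ norm at most $\eta a/4$.

The phases sum to zero, and $3\cdot2\pi/3\in2\pi\mathbb Z$. Hence the first two conditions define a set of volume at least $c_\kappa a^3$ in $\mathbb R^3$. It has source probability at least $c_\kappa a^{-3\nu}$.

Truncating each coordinate at $t$ and applying Markov's inequality gives $\mathbb P(\|Z\|_{\nu+1}>t)\le CDt^{-\nu}$. For small $c_1$, the third condition therefore has probability at least $1/2$.

Different triples give disjoint events, there are $\binom D3\asymp c_1^3a^{3\nu}$ triples, and $P_a(\{0\})\ge1/2$. Thus $\mathbb P(W_{s_{i_1}}\in B)$ is bounded below independently of $a$ and $S$.

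Let $B_0$ be the set of starting points for which $\hat W_{i_1}\in B$. By (3) and (6), $|\sum_{i<i_1}\Lambda_i|\le CS$ along every trajectory. A change of variables gives
$$\mathbb P(Z\in B_0)\ge c_2>0,\tag{7}$$
with $c_2$ independent of $a$ and $S$. From now on, fix a trajectory starting in $B_0$.

**Step 3: Coarse control for $\eta a\le s\le20a$.** Define
$$\ell(x)=\frac{\int g(y)\rho(x-sy)\,dy}{\rho(x)}=\frac{\mathbb E\,g((x-Z_1)/s)}{s\rho(x)}.$$
Relative to the origin, the plane $\{j,l\}$ has posterior weight at most $\frac32\varpi\ell(w_j)\ell(w_l)$. So $\mu\le\varpi(\sum_j\ell(w_j))^2$. The tail of $\rho$ gives
$$\ell(x)\le C\big((1+|x|)/s\big)^{\nu+1}\qquad\text{for }|x|\le s/2.\tag{8}$$

Consider the region where the marked coordinates lie in $[1.5a,3a]$ and the others have $\ell^{\nu+1}$ norm at most $\eta a/2$. By (8), the unmarked values of $\ell$ sum to at most $C$. The marked values satisfy
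$$\ell(x_j)\le Ca^\nu\big(g(x_j/s)+1/a\big).$$
For $s\ge a/2$, this holds because $g$ is Lipschitz. For $s<a/2$, we have $x_j-sy\ge a/2$ on the support of $g$, so $\ell(x_j)\le C$.

For small $c_0$, throughout this region,
$$\mu\le Cc_0\max_jg(x_j/s)^2+o(1)\le0.1.\tag{9}$$
Planes containing an unmarked coordinate have total posterior probability $O(a^{-\nu})$.

Consequently, each marked coordinate has speed in $[0,0.2]$, and has speed $o(1)$ once $s\ge4a$. The unmarked coordinates move by $O(a^{1-\nu})=o(1)$ in total $\ell^1$ distance. Each step moves the point by at most $3\Delta_i\le1$. Induction forward and backward from $i_1$ therefore keeps the trajectory in the region, with $x_j\in[1.7a,2.7a]$.

Call the steps from $i_1$ until $x_1/s\le1+\iota$, or until the grid ends, the *vortex steps*. They all have $s\le3a$. They include every step in the first sum of (3), and on those steps $x_j/s\in[1.4,1.8]$.

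**Step 4: The trajectory stays near a vortex center.** Constants in this step may depend on $\iota$. Delete all planes containing an unmarked coordinate. By Steps 1 and 3, this changes $m$ and $\mathcal E$ by $O(a^{-\nu})$. Put
$$\lambda(x)=\frac{\mathbb E\big[g((x-Z_1)/s)\,(1-Z_1/x)^{\mathrm ia}\big]}{s\rho(x)}.$$
Relative to the origin, the plane of $x_1,x_2$ has weight
$$Q_3=\varpi\Big(\ell(x_1)\ell(x_2)+\tfrac12\operatorname{Re}\big[\lambda(x_1)\overline{\lambda(x_2)}e^{\mathrm i\phi_3}\big]\Big).$$
Define $Q_1,Q_2$ cyclically, and let $Q=1+Q_1+Q_2+Q_3$. The reduced velocity is
$$m_1=\frac{x_1}s\,\frac{Q_2+Q_3}Q-\frac{\zeta_1}s,\qquad \zeta_1=\big\langle(x_1-sY_1)\mathbf 1\{Y_1\ne0\}\big\rangle,\tag{10}$$
and cyclically for $m_2,m_3$.

Write $\phi_j=2\pi/3+2\pi n_j+u_j$, with the integers $n_j$ fixed so that $|u_j|\le\kappa$ at time $i_1$. Then $u_1+u_2+u_3=0$. We regard $Q_j$ and $\zeta_j$ as functions of $u$ and of the *slow variables* $\xi=x/a$ and $\varsigma=s/a$, treated as independent arguments.

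The functions $a^{-\nu}\ell$ and $a^{-\nu}\lambda$ are bounded in $C^2$ in the slow variables, uniformly in $a$. Indeed, $1-Z_1/x$ is bounded above and below where the integrand is nonzero. Each derivative therefore costs at most a factor $C(1+|Z_1|)$, and $\mathbb EZ_1^2<\infty$. So the $Q_j$ are uniformly $C^2$. The formula for $\zeta_j$ contains one additional factor $Z_1$, so the $\zeta_j$ are uniformly $C^1$.

By dominated convergence, the numerator of $\lambda$ is $g(x/s)\hat\rho(a/x)+o(1)$, uniformly. Thus $|\lambda|\ge ca^\nu$ when $x/s\in[1+\iota/2,2-\iota/2]$. At a symmetric point, where $x_1=x_2=x_3$ and $u=0$,
$$\partial_{u_j}Q_j=-\chi,\qquad \chi:=\tfrac{\sqrt3}4\varpi|\lambda(x_1)|^2\ge c.\tag{11}$$

We argue inductively while $|u|$ is below a small constant depending on $\iota$. Put $e=\kappa+|u|$. The logarithms of the ratios $x_j/x_l$ have changed by $O(1/a)$, so $|\xi_j-\xi_l|\le C\kappa$. Each $x_j/s$ decreases and stays in $[1+\iota/2,2-\iota/2]$. By cyclic symmetry, the three $Q_j$ agree up to $O(e)$. So do the three $\zeta_j$, and the three $m_j$.

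Define
$$G(u,\xi,\varsigma)=-\sum_{j=1}^3\int_0^{u_j}Q_j(v,\xi,\varsigma)\,dv.$$
Using $\sum_ju_j=0$ and (11), we get $c|u|^2-C\kappa|u|\le G\le Ce^2$. Hence $J:=G+C_1\kappa^2\asymp e^2$ for a suitable $C_1$.

By (10), a step of size $\Delta$ changes $u_3$ by
$$\Delta\,\frac as\,\frac{Q_2-Q_1}Q+O\Big(\frac{\Delta e}a+\Delta a^{-\nu}+\frac{\Delta^2}a\Big),$$
and cyclically for $u_1,u_2$. We expand the resulting change of $G$.

- The leading terms contribute nothing at first order, because
$$Q_3(Q_2-Q_1)+Q_1(Q_3-Q_2)+Q_2(Q_1-Q_3)=0.$$
- The three remainders sum to zero. They are therefore multiplied only by differences $Q_j-Q_l=O(e)$.
- The first-order change from the slow variables is
$$-\frac\Delta a\sum_j\int_0^{u_j}(m\cdot\nabla_\xi+\partial_\varsigma)Q_j\,dv+O(\Delta a^{-\nu}).$$
The integrands agree up to $O(e)$ and $\sum_ju_j=0$, so the displayed sum is $O(e^2)$.
- The second-order terms are $O(\Delta^2e^2+\Delta^2/a)$.

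Altogether,
$$J_{i+1}\le\big(1+C\Delta_i/a+C\Delta_i^2\big)J_i+C\big(\Delta_ia^{-\nu}+\Delta_i^2/a\big).$$
Over the vortex steps, $\sum_i(\Delta_i/a+\Delta_i^2)\le C$, and the additive errors sum to $o(1)$. Grönwall's inequality gives $|u|\le C\kappa$. For small $\kappa$, this closes the induction.

**Step 5: The vortex steps create an error of one sign.** At the symmetric point, the phase contribution to $\nabla_xQ$ vanishes, since each $x_j$ enters two phases with opposite signs. Differentiating (10) along the trajectory therefore gives, on the marked coordinates,
$$A=\omega\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}+O_\iota(\kappa)+o(1),\qquad\omega=\frac{a\chi}{sQ}.$$
So $-\operatorname{tr}(A^2)=6\omega^2+O_\iota(\kappa)+o(1)$.

The reduced log density is $-V(w)+\log Q$ plus a constant. Along the fixed direction $(1,m)$, the phases have first derivatives $O_\iota(\kappa)$ and second derivatives $O(1/a)$. The slow variables have derivatives $O(1/a)$, and $\psi''(x_j)=O(a^{-2})$. The second term of $\mathcal E$ is thus $O_\iota(\kappa)+o(1)$, and
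$$\mathcal E=6\omega^2+O_\iota(\kappa)+o(1).$$

When $x_1/s\in[1.4,1.8]$, the number $\omega$ is bounded below independently of $\iota,\eta,\kappa$. By (3), there is $c_3>0$, also independent of these parameters, with
$$\sum_{\text{vortex steps}}\tfrac12\Delta_i^2\mathcal E\ge\big(c_3-C_\iota\kappa-o(1)\big)S.\tag{12}$$

**Step 6: The other steps cannot cancel it.** By (3) and (6), steps with $s_i<\eta a$ contribute $O(\eta S)$ to $\sum_i\Lambda_i$.

Next consider the non-vortex steps with $\eta a\le s_i\le20a$. Each update replaces $x_j/s$ by a convex combination of itself and $m_j\le0.2$. Hence all three ratios are at least $2-2\iota$ before the vortex steps, and at most $1+2\iota$ after them. By (9), $\mu\le C\iota+o(1)$ on these steps. Their second-order terms total at most $(C\iota+o(1))S$ in absolute value. All the cubic remainders in (6) total $O(S^{3/2})$.

Finally, let $s>20a$. By (8),
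$$\mu(s,w)\le C\varpi(t/s)^6\qquad\text{if }\|w\|_{\nu+1}\le t\text{ and }a\le t\le s/2.\tag{13}$$
The trajectory enters this period with $\ell^{\nu+1}$ norm at most $5a$. By (5) and (13), it then moves a total distance $O(\varpi a)=o(1)$. Also $\Delta_i\|A\|_F=o(1)$ on the convex set $\{\|w\|_{\nu+1}\le7a\}$. Taylor's formula and (5) give $|\Lambda_i|\le C\varpi\Delta_i^2(a/s_i)^6$. Summing over dyadic ranges of $s_i/a$ with (3) gives $o(S)$.

With our order of choosing parameters, (12) now yields
$$\Lambda:=\sum_{i<N}\Lambda_i(\hat W_i)\ge c_3S/2\qquad\text{on }B_0.\tag{14}$$

**Step 7: Passing to total variation.** We check that each $\hat W_{i+1}$ on our trajectory has exactly one preimage under $\Phi_i$. For $s_i\le20a$, this follows from Step 1.

For $s_i>20a$, any preimage $w'$ has $\|w'\|_{\nu+1}\le6a+\Delta_i|m(w')|\le s_i/2$. By (5) and (13),
$$|m(w')|\le C\varpi\big((a/s_i)^6+|m(w')|^6\big).$$
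Since $|m|\le3$ and $\varpi\to0$, the last term can be absorbed into the left side. Hence $\|w'\|_{\nu+1}\le7a$. On that convex set, $\Phi_i$ is injective by Step 6.

Let $\Phi$ be the composition of all the steps. It is injective on $B_0$, and $\Phi^{-1}(\Phi(B_0))=B_0$. By (2), (7) and (14),
$$\mathbb P(W_{s_N}\in\Phi(B_0))-\mathbb P(\hat W_N\in\Phi(B_0))=\mathbb E\big[(e^\Lambda-1)\mathbf 1\{Z\in B_0\}\big]\ge c_2c_3S/2.\qquad∎$$

### A.2 Matching the target to a schedule

Put $\vartheta_i=(r_{i+1}-r_i)/r_{i+1}$ and $\beta=1.05$. For each integer $q$, define the block sum
$$\sigma_q=\sum_{\beta^{q-1}<r_{i+1}\le\beta^q}\vartheta_i^2.$$
Within one block, $\sum\vartheta_i\le1+\log\beta\le2$, so $\sigma_q\le2$. Choose $q$ maximizing $\beta^q\sigma_q$, and write $r_*=\beta^q$ and $\sigma=\sigma_q$.

The steps ending beyond $r_N/2$ have $\sum\vartheta_i\ge1/2$, hence $\sum\vartheta_i^2\ge1/(4N)$. They occupy a bounded number of blocks, so $r_*\sigma\ge cr_N/N$. Since $r_*\le\beta r_N$, $\sigma\le2$ and $r_N\ge1$,
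$$\sigma\ge c/N,\qquad r_*\ge c/N.$$
Maximality also gives, for every $x>0$,
$$\sum_{r_{i+1}\le x}(r_{i+1}-r_i)^2\le\sum_{q':\,\beta^{q'-1}<x}\beta^{2q'}\sigma_{q'}\le23\,\sigma r_*x.\tag{15}$$
Take the constants of Proposition A.1 with $C_*=30$. Put $\sigma_0=S_0/a_0^2$, and let $d\ge a_0^\nu$.

**Case 1: $\sigma\le\sigma_0$.** Set
$$a=\min\{d^{1/\nu},\sqrt{S_0/\sigma}\},\qquad S=a^2\sigma,\qquad b=1.26\,a/r_*.$$
The grid $s_i=br_i$ places the chosen block in $(1.2a,1.26a]$. Together with (15), this gives (3).

Use the target $bY$ with $Y\sim P_a$, padded with zeros to dimension $d\ge D$. The additional coordinates do not affect the error. Proposition A.1 gives $\mathrm{Err}\ge cS\ge c\min\{1,d^{2/\nu}/N\}$. Since $a\le C\sqrt N$, the radius is at most $3b\le CN^{3/2}$.

**Case 2: $\sigma>\sigma_0$.** Some step in the chosen block has $\vartheta_i\ge\sigma_0/2$. Choose $b$ so that $b(r_{i+1}-r_i)=4/\rho(0)$. Then $b\le CN$ and $x:=br_i\le C$. Use the target with weights proportional to $1$ at the origin and $\theta$ at $be_1$, where $\theta>0$ is a small constant.

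The first coordinate of the sampler never decreases. Put $l=3\theta/\rho(x)$. If that coordinate equals $w\in[x-l,x]$ before step $i$, it increases by
$$\frac4{\rho(0)}\cdot\frac{\theta\rho(w-x)}{\rho(w)+\theta\rho(w-x)}>l.$$
Thus every trajectory with $Z_1\ge x-l$ ends above $x$. These trajectories have probability at least $\mathbb P(Z_1>x)+2\theta$. The true probability of ending above $x$ is at most $\mathbb P(Z_1>x)+\theta$. So $\mathrm{Err}\ge\theta$, which proves Theorem 4.2. ∎

For the geometric schedule of [3] with $\delta\le1/N$, we have $(r_{i+1}-r_i)/r_i\asymp h\asymp\log(1/\delta)/N$ for $i\ge1$, and $r_1\lesssim h$. Taking $a=b=d^{1/\nu}$ gives (3) with $S\asymp a^2h$ and an absolute $C_*$. This proves the claim about a fixed target in Section 4.2.

## B Proof of Theorem 4.3

The one-step comparison in Step 3 follows the Jensen and log-determinant argument of [5, 3]. For the Student source we must also control heavy posterior tails and prove injectivity without symmetry of $A$.

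Fix $i\ge1$ and write $r=r_i$, $\Delta=\Delta_i$ and $h=\Delta/r$. Let $Y,Y'$ be independent posterior draws, and let $\Sigma$ be the posterior covariance.

**Step 1: Two forms of localization.** Define
$$\alpha(z)=1+\sup_{y,y'\in\mathcal X}\frac{|z\cdot(y-y')|}{|y-y'|+1/r_N}.$$
Passing to the net gives $\alpha(z)\le1+2\max_u|z\cdot u|+2\|z\|_\infty$, where the maximum is over at most $e^{2H}$ unit vectors. Given the magnitudes $|Z_j|$, each $Z\cdot u$ is sub-Gaussian with parameter $\|Z\|_\infty$. Therefore
$$\mathbb E\alpha(Z)^2\le CH\,\mathbb E\|Z\|_\infty^2\le CHd^{2/\nu}.\tag{16}$$
If $ry+z=ry'+z'$, then $t=r|y-y'|$ satisfies $t^2\le(\alpha(z)+\alpha(z'))(t+1)$. Hence $t\le2(\alpha(z)+\alpha(z'))$, and
$$r^2\operatorname{tr}\Sigma\le8\big\langle\alpha(w-rY)^2\big\rangle.\tag{17}$$

Next define a metric by $\mathfrak d(y,y')^2=\sum_j\min\{1,r^2(y_j-y_j')^2\}$. Since $\psi'$ is bounded and Lipschitz,
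$$|\nabla V(x-ry)-\nabla V(x-ry')|\le C\,\mathfrak d(y,y')\qquad\text{for all }x.\tag{18}$$

The affinity $\int\sqrt{\rho(z)\rho(z-t)}\,dz$ is at most $\exp(-2\gamma\min\{1,t^2\})$ for some $\gamma=\gamma(\nu)>0$. Indeed, it is $1-\Theta(t^2)$ near zero, is continuous and below one elsewhere, and vanishes at infinity.

Partition $\mathcal X$ into cells of the net, with masses $q_n$ and centers $y_n$. Put $f_n(w)=e^{-V(w-ry_n)}$. Within a cell, the likelihood varies by a bounded factor, because $|\nabla V|\le C\sqrt d$. In particular $p_r\ge c\max_nq_nf_n$, so
$$\mathbb E\big\langle e^{\gamma\mathfrak d(Y,Y')^2}\big\rangle\le C\sum_{n,n'}\sqrt{q_nq_{n'}}\;e^{2\gamma\mathfrak d(y_n,y_{n'})^2}\int\sqrt{f_nf_{n'}}\le Ce^H.\tag{19}$$

Set $\alpha_*=c_4/(h\sqrt H)$ for a small constant $c_4$. We may assume $\alpha_*\ge1$, since otherwise the one-step bound below is trivial. Call $w$ *good* if
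$$\big\langle\alpha(w-rY)^2\big\rangle\le\alpha_*^2\qquad\text{and}\qquad\big\langle e^{\gamma\mathfrak d(Y,Y')^2}\big\rangle\le e^{3H}.$$
By (16), (19) and Markov's inequality,
$$\mathbb P(W_r\text{ is not good})\le Ch^2H^2d^{2/\nu}+CN^{-2}.\tag{20}$$
At good points, Jensen's inequality gives $\langle\mathfrak d(Y,Y')^2\rangle\le CH$. By (17), (18) and Cauchy–Schwarz,
$$\|A\|_F^2\le CH\operatorname{tr}\Sigma,\qquad\Delta\|A\|_F\le1/2.\tag{21}$$

**Step 2: Injectivity on the good set.** Suppose that good points $w,w'$ have the same image. Let $\pi,\pi'$ be their posteriors and $m,m'$ their means. By (17), we can write $w=ry+z$ with $y\in\mathcal X$, $\alpha(z)\le3\alpha_*$ and $r|y-m|\le3\alpha_*$. Write $w'=ry'+z'$ in the same way. Then
$$(r+\Delta)(y-y')+z-z'=\Delta(y-m)-\Delta(y'-m').$$
Taking the inner product with $r(y-y')$ gives $r|y-y'|\le13\alpha_*$. Thus $r|m-m'|\le19\alpha_*$, and $|w-w'|=\Delta|m-m'|\le H^{-1/2}$.

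Choose $y_0$ with $\int e^{\gamma\mathfrak d(\cdot,y_0)^2}d\pi\le e^{3H}$. Write $d\pi'/d\pi=e^{\varphi-b}$, normalized by $\varphi(y_0)=0$. By (18),
$$|\varphi|\le C|w-w'|\,\mathfrak d(\cdot,y_0).$$
Nonnegativity of relative entropy gives $\int\varphi\,d\pi\le b\le\int\varphi\,d\pi'$. The first inequality implies $b\ge-C$. It follows that $\int e^{\gamma\mathfrak d(\cdot,y_0)^2/2}d\pi'\le Ce^{3H}$.

So $\mathfrak d(\cdot,y_0)^2$ has mean $O(H)$ under both posteriors, and
$$\int(\varphi-b)^2\,d(\pi+\pi')\le CH|w-w'|^2.$$
Using $|e^x-1|\le|x|(1+e^x)$ and Cauchy–Schwarz,
$$r|m-m'|\le\int r|v-m|\,|\varphi(v)-b|\,d(\pi+\pi')(v)\le C\alpha_*\sqrt H\,|w-w'|.$$
Hence $|w-w'|\le Cc_4|w-w'|$. For small $c_4$, this forces $w=w'$.

**Step 3: The one-step error.** Put $z=w-rY$. Jensen's inequality and $\nabla^2V\preceq CI$ give
$$\log\frac{p_{r+\Delta}(\Phi_i(w))}{p_r(w)}=\log\big\langle e^{V(z)-V(z-\Delta(Y-m))}\big\rangle\ge-\Delta\operatorname{tr}A-C\Delta^2\operatorname{tr}\Sigma.$$
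By (21), $\log\det(I+\Delta A)\ge\Delta\operatorname{tr}A-\Delta^2\|A\|_F^2$ at good points. So $\Lambda_i\ge-CH\Delta^2\operatorname{tr}\Sigma$ there.

By injectivity and a change of variables, the laws of $\Phi_i(W_r)$ and $W_{r+\Delta}$ share mass at least $\int_{\text{good}}\min\{1,e^{\Lambda_i}\}\,p_r$. With (16), (17) and (20), this gives
$$\mathsf{TV}(\Phi_i(W_r),W_{r+\Delta})\le Ch^2H^2d^{2/\nu}+CN^{-2}.$$

The first step is a translation and has $A=0$. The same Jensen bound gives it error at most $Cr_1^2\mathbb E|Y-\mathbb EY|^2$. The triangle and data-processing inequalities allow us to sum the one-step errors. ∎

## C Proof of Theorem 4.5

Put $M=d^{1/\nu}$. Follow one coordinate $w$ of (1), starting at $z$. Its update is $w^+=w+\Delta\pi$, where $\pi$ is the posterior probability of the corresponding atom. Whatever the other coordinates are,
$$\frac\pi{1-\pi}\le\frac{\rho(w-r)}{d\,\rho(w)}\le\frac Cd\Big(\frac{1+|w|}{1+|w-r|}\Big)^{\nu+1}.\tag{22}$$
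In particular, $\pi\le1/d$ when $w\le r/2$.

**Step 1: A coordinate that falls behind stays behind.** For $r>0$, define the *lag* $x=1-w/r$. With $\vartheta=\Delta/(r+\Delta)$, its update is
$$x^+=(1-\vartheta)x+\vartheta(1-\pi).$$
For $x>0$, (22) gives $1-\pi\ge\min\{1/2,cdx^{\nu+1}\}$. If $x\ge x_0:=C_0/M$ with $C_0$ large, this is at least $\min\{1/2,3x\}$. So a lag of at least $x_0$ persists.

Fix a large $T$. With probability at least $1-CT^{-\nu}$, all starting coordinates are at most $TM$. We show that, outside a further event of probability $o(1)$, all of them reach lag $x_0$.

**Step 2: Starting points $z\le M/T$.** While $r<4M/T$, we have $w\le5M/T$. Put $u=w-r$. By (22),
$$1-\pi\ge F(u):=\min\{1/2,\tau(1+u_+)^2\},\qquad\tau=cT^{\nu+1}/M.$$
Let $\Theta(u)=\int_0^udv/F(v)$. Since $u$ decreases by $\Delta(1-\pi)$ and $F$ is nondecreasing, each step decreases $\Theta$ by at least $\Delta$. Initially $\Theta(z)\le2M/T+1/\tau\le3M/T$.

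At the first grid point $r\ge4M/T$, we therefore have $\Theta(u)\le-r/4$. This means $u\le-\tau r/4$, so the lag is at least $\tau/4\ge x_0$.

**Step 3: Starting points $z\in[M/T,TM]$.** Put
$$K=\big(d^{1/(\nu+1)}/N\big)^{1/2}\to\infty,\qquad l_0=M^{1/(\nu+1)},\qquad l=Kl_0.$$
Then $Nl=M/K$. For $0\le w\le2TM$, (22) gives $\pi\le C_T(l_0/|w-r|)^{\nu+1}$.

Let $\bar\Delta_i=\min\{\Delta_i,4TM\}$. Call $z$ *regular* if
$$\min_i|z-r_i|\ge2l\qquad\text{and}\qquad C_T\sum_{r_i<z}\bar\Delta_i\Big(\frac{l_0}{z-r_i}\Big)^{\nu+1}\le l.$$
The first condition excludes a set of length $O(Nl)=o(M)$. Over the remaining $z$, the sum has integral $O_T(Ml_0K^{-\nu})$, because $\sum_{r_i<TM}\bar\Delta_i\le5TM$. By Markov's inequality, the second condition also excludes length $o(M)$. On this interval $d\rho(z)=O_T(1/M)$. So with probability $1-o(1)$, every starting coordinate in the interval is regular.

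Fix a regular $z$, and let $r_i<z<r_{i+1}$. Such a step exists because $r_N\ge d-1\gg M$. Since $w\ge z$, induction using the second condition gives $w\le z+l$ up to index $i$. There are two cases.

- If $\Delta_i\le4TM$, then also $w_{i+1}\le z+l\le r_{i+1}-l$. The lag is at least $l/(5TM)\ge x_0$.
- If $\Delta_i>4TM$, use $\pi\le C_TK^{-\nu-1}\le1/4$. Then $w_{i+1}\le2TM+\Delta_i/4\le3r_{i+1}/4$, so the lag is at least $1/4$.

**Step 4: Conclusion.** Let $d\to\infty$ and then $T\to\infty$. With probability tending to one, every coordinate of $\hat W_N$ is at most $r_N(1-x_0)$. Since $r_Nx_0\to\infty$, some coordinate of $W_{r_N}$ exceeds this value with probability at least $1/2-o(1)$. This proves the first claim.

Under the additional schedule condition, $\vartheta\le1/2$ after the first step, and all lags reach $x_0$ by time $2TM$. While $x_0\le x\le1/6$, Step 1 gives
$$x^+\ge(1+2\vartheta)x\ge x\,\frac{r+\Delta}r.$$
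So every lag reaches $1/6$ by time $O_T(M^2)$ and stays at least $1/6$. From then on, (22) gives $\pi\le C/d$.

Every final coordinate is therefore at most $O_T(M^2)+Cr_N/d$, which is $o(r_N)$ because $\nu>2$. All coordinates of $\hat X_N=t_N\hat W_N/r_N$ are then below $1/2$, so its nearest atom is the origin. ∎
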